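# Sharp Whole-Dataset Guarantees for Salient Variable Homogenization

Claude

*Autonomous unpublished manuscript*

## Abstract

Salient variable homogenization builds a synthetic dataset in which a feature with $k$ values is evenly represented, by rejecting draws according to running counts. Its existing guarantee concerns one sample taken after a long burn-in. However, models are trained on whole datasets, and the samples are dependent. We prove that, with no burn-in, every event concerning the algorithm's entire output is at most $k$ times as likely as under ideal independent sampling. This holds for every source that can produce all $k$ values, and the factor $k$ is optimal. Discarding a uniformly random number of initial samples, fewer than $w$, lowers the factor to $\exp(O(\sqrt{k\log k/w}))$, and we find the exact leading constant as $w\to\infty$. In particular, the burn-in previously required for one sample suffices for infinitely many samples jointly.

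## 1 Introduction

Neural program synthesizers are usually trained on generated data, and they inherit the biases of the generator. Shin et al. (2019) address this with a filter that evens out a *salient variable*, such as program length. The filter counts how often each of the $k$ values has been drawn, and accepts a draw with probability equal to the smallest count divided by the count of its own value.

Their theorem states that after

$$\frac{48\log(2k/\delta)}{p_m k^2\xi^2}\tag{1}$$

draws, where $p_m$ is the probability of the rarest value, the following holds with probability at least $1-\delta$. The distribution $r$ obtained by filtering with the current counts satisfies $|P_r[X=x]-1/k|\le\xi$ for all $x$.

However, the algorithm also keeps the samples accepted before (1), and all its samples depend on one another through the counts. Multiplying the one-sample bound over $n$ samples loses a factor $(1+k\xi)^n$. In this paper we show that the errors do not accumulate. Our contributions are:

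- We bound the joint law of the whole output by $k$ times the ideal law, with no burn-in and no dependence on $p_m$ or the dataset size.
- We reduce this factor to $e^{k\xi}$ with a random burn-in that fits within the budget (1).
- We show that $k$ is optimal, and determine the optimal factor to first order for long random burn-ins.
- We give a count-based burn-in whose total variation error, for the whole output, decays exponentially when the rarest value is unique.

## 2 Related Work

### 2.1 Rejection Sampling and Balancing

The closest result is the theorem of Shin et al. (2019), and we know of no later improvement of it. Block and Polyanskiy (2023) and Shin, Pang and Jun (2026) study the selection of one sample when the density ratio can be evaluated. Pagnoni et al. (2018) use rejection with estimated probabilities for learning under covariate shift. Jiang et al. (2026) study the joint law of attributes in post-processed generator output. One of their procedures estimates the source on a pilot sample and then freezes the estimate.

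A filter with frozen counts cannot satisfy our bound. Unless the counts are exactly proportional to the true probabilities, its long-run frequencies are not uniform, and this event has probability zero under the ideal law.

Other algorithms can sample exactly. One can choose the desired values first and wait for matching draws, or use a Bernoulli factory (Keane and O'Brien, 1994). Others pursue balance by replacing stored samples (Chrysakis and Moens, 2020) or by controlling the sampling probabilities (McNulty and Raban, 2026). Our results concern the existing filter.

### 2.2 Time Reversal and Antichains

Reading an exchangeable sequence backwards is a classical device. Our use of it is analogous to the fact that $B_t-\int_0^tB_s\,ds/s$ is a Brownian motion whenever $B$ is (Jeulin and Yor, 1990). Our Antichain Lemma uses a weighted form of the height function of Mirsky (1971). It is a probabilistic relative of the projection inequality for weak antichains of Engel et al. (2018). We prove the versions we need.

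## 3 Data Generation Method and Guarantee

Let $q$ be a distribution on $\mathbb S$, and let $\nu:\mathbb S\to\mathbb X=\{1,\dots,k\}$ be the salient variable, with $k\ge2$. We call $\nu(s)$ the *label* of $s$. Write $p_x=P_q[X=x]$ and assume $p_m=\min_xp_x>0$. As in the original theorem, the algorithm's tolerance $\varepsilon$ is $0$. Logarithms are natural, and numbers of draws are rounded up.

The algorithm draws $s\sim q$, increments $C[\nu(s)]$, and then accepts $s$ with probability $\min_xC[x]/C[\nu(s)]$. Every draw that raises the minimum count is accepted, so running forever produces an infinite sequence. A dataset of size $n$ consists of its first $n$ terms.

Let $Q_w$ be the law of this sequence after its first $b$ terms are discarded, where $b$ is independent and uniform on $\{0,\dots,w-1\}$. Thus $Q_1$ describes the unmodified algorithm. The *ideal law* $\Pi$ is that of independent samples from $\frac1k\sum_xq(\cdot\mid\nu=x)$.

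Our main theorem, proved in Section B.2, is that for every event $E$,

$$\boxed{\;Q_w[E]\le\min\Big\{k,\ \exp\Big(3\sqrt{k(\log k+2)/w}\Big)\Big\}\,\Pi[E].\;}\tag{2}$$

Let $K^*(k,w)$ be the smallest factor valid for all $q$ and $E$. In Section B.3 we prove that $K^*(k,1)=k$, and that for fixed $k$ and $w\to\infty$,

$$K^*(k,w)=1+\Big(\frac\pi2\mu_k+o(1)\Big)\sqrt{k/w}.\tag{3}$$

Here $\mu_k$ is the expected maximum of $k$ independent standard normal variables, which has order $\sqrt{\log k}$. So the exponent in (2) has the right dependence on both $k$ and $w$.

The original theorem conditions on the counts and holds them fixed. Our probabilities are over the whole run, in which the counts keep changing.

## 4 Application to Datasets: No Burn-in

**Balance.** For $0<\xi\le1/k$, Bernstein's inequality and (2) show that some label has frequency outside $1/k\pm\xi$ in a dataset of size $n$ with probability at most $2k^2e^{-nk\xi^2/3}$. Hence

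$$n\ge\frac{3\log(2k^2/\delta)}{k\xi^2}$$

suffices for failure probability $\delta$, whatever $q$ is.

**Learning.** Any guarantee that fails with probability at most $\delta$ on ideal data fails with probability at most $k\delta$ on homogenized data. Generalization bounds therefore transfer with $\log(1/\delta)$ replaced by $\log(k/\delta)$.

## 5 Application to Datasets: Adding a Burn-in

### 5.1 Random Burn-in

Let $0<\xi\le1/k$ and $\delta\le1/2$, and take $w=\lceil9(\log k+2)/(k\xi^2)\rceil$.

**Cost.** By Section B.4, with probability at least $1-\delta$ the burn-in ends within

$$\frac{18(\log k+2)}{p_mk^2\xi^2}+\frac{30\log(k/\delta)}{p_m}$$

draws. This is less than (1).

**All samples jointly.** By (2), $Q_w\le e^{k\xi}\,\Pi$. The infinite output is thus within total variation distance $1-e^{-k\xi}\le k\xi$ of ideal.

**Each sample.** Every retained sample also satisfies the two-sided bound $|P[X=x]-1/k|\le\xi$. Indeed, this probability is $\mathbb E[S]/w$, where $S$ counts label $x$ among $w$ consecutive terms of the unmodified output. For $0<\beta\le1$, Jensen's inequality and $Q_1\le k\Pi$ give

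$$\exp\big(\beta\,|\mathbb ES-w/k|\big)\le k\,e^{\beta^2w/k}.$$

Taking $\beta=\sqrt{k\log k/w}$ bounds the error by $2\sqrt{\log k/(kw)}\le\xi$.

### 5.2 Count-based Burn-in

One can instead discard everything up to and including the draw at which the minimum count reaches $j\ge1$. Let $Q'_j$ be the law of the remaining output, and let $x_0$ be a rarest label. In Section B.5 we prove

$$d_{\rm TV}(Q'_j,\Pi)\le\min\Bigg\{\frac54\sqrt{\frac{\log k}{j}},\ \sum_{x\ne x_0}\Big(\frac{4p_mp_x}{(p_m+p_x)^2}\Big)^j\Bigg\}.\tag{4}$$

By a Chernoff bound, this burn-in ends within $(2j+8\log(k/\delta))/p_m$ draws with probability at least $1-\delta$. For a fixed source with a unique rarest label, error $\xi$ therefore costs $O(\log(1/\xi))$ draws, compared with order $\xi^{-2}$ in (1).

## 6 Conclusion

Homogenization with running counts is within a constant factor of ideal sampling on every event, however large the dataset. We have found the best factor without burn-in, and its first-order behavior under a random burn-in.

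Our analysis has two limitations. It does not treat $\varepsilon>0$, where the limiting distribution is generally not uniform. It also gives no convergence rate when the number of discarded samples is fixed in advance.

## A The Reversed Count Process

For $c\in\mathbb Z_{\ge0}^k$, write $|c|=\sum_xc_x$ and $m(c)=\min_xc_x$. Let $e_x$ be a unit vector, $\mathbf 1=\sum_xe_x$, and $\Omega=\{c:m(c)\ge1\}$. Vectors are compared coordinatewise. Let $C_t$ be the counts after draw $t$ has been counted; we say that this draw occurs *at* $C_t$.

Condition on $C_t=c$. Later labels and decisions are then independent of the first $t$. By exchangeability, draw $t$ has label $x$ with probability $c_x/|c|$. It is therefore accepted with label $x$ with probability $m(c)/|c|$, *the same for every $x$*.

Read backwards, the counts thus form a Markov chain that does not depend on $q$. From $c\ne0$ it makes one of two kinds of step:

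- a **rejection**, to $c-e_x$ with probability $(c_x-m(c))/|c|$ for each $x$;
- an **acceptance**, with probability $k\,m(c)/|c|$, to $c-e_z$, where $z$ is the next unused term of a *driving sequence* of independent uniform labels.

Rejections leave $m(c)$ unchanged, and there are no acceptances outside $\Omega$. Let $N(c)$ be the number of acceptances on the way from $c$ to $0$, and put $N_i=N(i\mathbf 1)$. Then $i\le N_i\le ki$.

Let $H(u,c)$ be the probability that the reversed chain started at $u$ makes its first acceptance at $c$. This is a probability distribution on $\Omega$ if $u\in\Omega$, and is zero otherwise. Define

$$T_yf(c)=\sum_{c'}H(c-e_y,c')f(c'),\qquad W(c)=\frac{P[C_{|c|}=c]}{|c|},\qquad a(c)=m(c)W(c).$$

Thus $a(c)$ is the probability that the algorithm accepts a draw at $c$ with any one specified label.

Let $P_c$ be the law of the future accepted labels when the current counts are $c$. For a word $y=y_1\cdots y_n$, write $P_c[y]$ for the probability that they begin with $y$. For every $f\ge0$ on $\Omega$,

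$$\sum_{c\in\Omega}a(c)f(c)P_c[y]=k^{-n}\sum_{c\in\Omega}a(c)\,(T_{y_n}\cdots T_{y_1}f)(c).\tag{5}$$

This is trivial for $n=0$. For $n\ge1$, fix a label $x$. Consider the event that $x$ is accepted at $c$, that the next $n$ accepted labels are $y$, and that the last of them is accepted at $c'$. Read forwards and summed over $c'$, its probability is $a(c)P_c[y]$. Read backwards, its probability is $a(c')k^{-n}(T_{y_n}\cdots T_{y_1})(c',c)$, with one factor $1/k$ for each of $y_{n-1},\dots,y_1,x$. Multiplying by $f(c)$ and summing gives (5).

Finally, a *ladder* is a finite sequence $c^1,c^2,\dots$ in $\Omega$ with $c^{i+1}\ge c^i+\mathbf 1$. For $f\ge0$, let $\|f\|$ be the supremum of $\sum_if(c^i)$ over all ladders.

## B Analysis of the Homogenization Algorithm

### B.1 Full Pseudocode

With $w=1$, this is the procedure of Shin et al. (2019) at $\varepsilon=0$.

```
procedure Homogenize(q, ν, n, w)
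    C[x] ← 0 for all x;  D ← empty list;  b ← uniform on {0, …, w−1}
    while |D| < n
        draw s from q
        C[ν(s)] ← C[ν(s)] + 1
        with probability (min_x C[x]) / C[ν(s)]:        // s is accepted
            if b > 0 then b ← b − 1 else append s to D
    return D
```

### B.2 Proof of Correctness

Given all labels and decisions, the samples are independent with laws $q(\cdot\mid\nu=x)$ determined by their labels. The same holds under $\Pi$. It therefore suffices throughout to compare label sequences. Let $U$ be the law of independent uniform labels.

**Theorem (Whole-Dataset Bound).** *For every $q$ with $p_m>0$, every integer $w\ge1$ and every event $E$, we have $Q_w[E]\le K_w\Pi[E]$, where*

$$K_w:=\frac kw\sum_{i\ge1}P[N_i\le w]\le\min\Big\{k,\ \exp\Big(3\sqrt{k(\log k+2)/w}\Big)\Big\}.$$

*Proof.* Put $\varphi(u)=P[N(u)<w]$ and $f_x(c)=\varphi(c-e_x)$. Splitting according to the state at which the first retained sample is accepted gives

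$$Q_w[y_1\cdots y_n]=\frac1w\sum_{c\in\Omega}a(c)f_{y_1}(c)P_c[y_2\cdots y_n].\tag{6}$$

By the Order Preservation Lemma below, $\varphi$ is nonincreasing. The $i$th term of a ladder is at least $i\mathbf 1$, so $\|f_x\|\le\sum_i\varphi(i\mathbf 1-e_x)$. The first reversed step from $i\mathbf 1$ is always an acceptance, so by symmetry

$$\varphi(i\mathbf 1-e_x)=P[N_i\le w].\tag{7}$$

The Domination Lemma now bounds (6) by $K_wk^{-n}$. The inequality extends from words to all events by the monotone class theorem.

Since $N_i\ge i$, we have $K_w\le k$. For the other bound, let $0<s<4/9$ and $\rho=s-\frac94s^2$. The Acceptance Counting Lemma and Markov's inequality give

$$P[N_i\le w]\le\exp\Big(\tfrac12\big(\log k+sw/k-i\rho\big)\Big).\tag{8}$$

For $L\ge0$, comparison with an integral gives $\sum_{i\ge1}\min\{1,e^{(L-i\rho)/2}\}\le(L+2)/\rho$. With $\gamma=k(\log k+2)/w$, we obtain

$$K_w\le\frac{1+\gamma/s}{1-9s/4}.$$

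Set $z=\frac32\sqrt\gamma$ and $s=\frac{4z}{9(1+z)}$. The right side becomes $1+2z+2z^2+z^3\le e^{2z}=e^{3\sqrt\gamma}$. ∎

**Lemma (Domination).** *If $f\ge0$ and $\|f\|<\infty$, then $\sum_ca(c)f(c)P_c[E]\le\|f\|\,U[E]$ for every event $E$.*

*Proof.* We first show that $\|T_yf\|\le\|f\|$. Given a ladder $(c^i)$, the points $c^i-e_y$ that lie in $\Omega$ again form a ladder, and the others contribute nothing. Apply the Order Preservation Lemma to consecutive pairs and join the couplings. This gives a random ladder $(\tilde c^i)$ with $\tilde c^i\sim H(c^i-e_y,\cdot)$. Hence $\sum_iT_yf(c^i)=\mathbb E\sum_if(\tilde c^i)\le\|f\|$.

For a word $y$ of length $n\ge2$, the function $T_{y_n}\cdots T_{y_1}f$ vanishes when $|c|<n$. By (5) and the Antichain Lemma,

$$\sum_ca(c)f(c)P_c[y]\le(1+\epsilon_n)\|f\|\,k^{-n}.$$

Now fix a word of length $\ell$, and sum this inequality over its $k^{n-\ell}$ extensions of length $n$. The output is almost surely infinite, so we get the bound $(1+\epsilon_n)\|f\|k^{-\ell}$ for the fixed word. Let $n\to\infty$, and extend from words to all events. ∎

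**Lemma (Order Preservation).** *Let $d\in\{0,1\}$, and let $u,u'\in\Omega$ satisfy $u'\ge u+d\mathbf 1$. Then $c\sim H(u,\cdot)$ and $c'\sim H(u',\cdot)$ can be coupled so that $c'\ge c+d\mathbf 1$. Moreover, $N(u)$ is stochastically nondecreasing in $u\in\mathbb Z^k_{\ge0}$.*

*Proof.* Put $m=m(u)$ and $m'=m(u')\ge m+d$. Starting from $u$, let each coordinate independently fall from $v$ to $v-1$ at rate $(v-m)/m$, and stop at an independent exponential time of rate $k$. The total rate at $c$ is $|c|/m$. The jump and stopping probabilities therefore match the rejections and acceptances of Appendix A, and the final state has law $H(u,\cdot)$.

Do the same from $u'$, using $m'$ and the same stopping time. Let corresponding coordinates $v,v'$ move independently while $v'>v+d$. When $v'=v+d$, we have

$$\frac{v'-m'}{m'}\le\frac{v-m}{m},$$

so we can arrange that $v'$ falls only when $v$ does. This preserves $v'\ge v+d$.

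For the last claim, apply the case $d=0$ repeatedly, giving both chains the same driving sequence. They stay ordered until the lower one leaves $\Omega$, after which it makes no more acceptances. ∎

**Lemma (Antichain).** *There are numbers $\epsilon_n\to0$, depending only on $k$ and $p_m$, such that the following holds for $n\ge2$. If $h\ge0$ vanishes when $|c|<n$, then $\sum_{c\in\Omega}a(c)h(c)\le(1+\epsilon_n)\|h\|$.*

*Proof.* We may assume $\|h\|<\infty$. Let $F(c)$ be the largest sum of $h$ over a ladder whose terms are all at most $c$, allowing the empty ladder. Then $F$ is nondecreasing and $0\le F\le\|h\|$. Appending $c\in\Omega$ to a ladder below $c-\mathbf 1$ shows that

$$h(c)\le F(c)-F(c-\mathbf 1)=\sum_{x=1}^k\big[F(c^{(x)})-F(c^{(x)}-e_x)\big],\tag{9}$$

where $c^{(x)}=c-e_1-\dots-e_{x-1}$.

The forward counts step from $u-e_x$ to $u$ with probability $u_xW(u)$. Telescoping $\mathbb EF(C_t)$ therefore gives

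$$\sum_x\sum_{u:\,u_x\ge1}u_xW(u)\big[F(u)-F(u-e_x)\big]\le\|h\|.\tag{10}$$

Let $\eta=n^{-1/4}$, and call $c$ *typical* if $c_x\ge(1-\eta)p_x|c|$ for all $x$. The multinomial formula gives

$$\frac{W(u-e_x)}{W(u)}=\frac{u_x}{(|u|-1)p_x}\qquad(|u|\ge2,\ u_x\ge1).$$

For typical $c\in\Omega$, it follows that $W(c^{(x)})\ge(1-\eta)^{k-1}W(c)$. Since $m(c)\le c_x=c^{(x)}_x$, we get

$$a(c)\le(1-\eta)^{1-k}\,c^{(x)}_xW(c^{(x)}).$$

For each $x$, the map $c\mapsto c^{(x)}$ is injective. By (9) and (10), typical states therefore contribute at most $(1-\eta)^{1-k}\|h\|$.

For the other states, use $h\le\|h\|$, $a(c)\le P[C_{|c|}=c]$ and a Chernoff bound. They contribute at most $\|h\|\sum_{t\ge n}ke^{-\eta^2p_mt/2}$. As $n\to\infty$, this series tends to $0$ and $(1-\eta)^{1-k}$ tends to $1$. ∎

**Lemma (Acceptance Counting).** *For $0<s<4/9$ and $\rho=s-\frac94s^2$, we have $\mathbb Ee^{-sN_i/(2k)}\le\sqrt k\,e^{-i\rho/2}$.*

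*Proof.* Run the reversed chain in continuous time, by giving each of the $ki$ counted items an independent exponential lifetime of rate $1$. Mark a death of label $x$ at state $c$ as an acceptance with probability $m(c)/c_x$. The counts $A_x(v)$ at time $v$ are independent $\mathrm{Bin}(i,e^{-v})$ variables, and acceptances have intensity $k\,m(A(v))$.

Put $\Lambda=\int_0^\infty m(A(v))\,dv$ and $\lambda=k(1-e^{-s/k})$. The exponential supermartingale of the acceptance process gives $\mathbb Ee^{-sN_i/k+\lambda\Lambda}\le1$. By Cauchy–Schwarz,

$$\mathbb Ee^{-sN_i/(2k)}\le\big(\mathbb Ee^{-\lambda\Lambda}\big)^{1/2}.$$

Now $i-\Lambda=\int_0^\infty\max_x\big(ie^{-v}-A_x(v)\big)\,dv$. A binomial variable $A$ with mean $\mu$ satisfies $\mathbb Ee^{\beta(\mu-A)}\le e^{\mu\beta^2/2}$ for $\beta\ge0$. Jensen's inequality for the density $\frac12e^{-v/2}$ therefore gives

$$\mathbb Ee^{\lambda(i-\Lambda)}\le\int_0^\infty\tfrac12e^{-v/2}\sum_x\mathbb E\exp\Big(2\lambda e^{v/2}\big(ie^{-v}-A_x(v)\big)\Big)dv\le ke^{2i\lambda^2}.$$

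Finally, $s-s^2/4\le\lambda\le s$, so $\lambda-2\lambda^2\ge\rho$. ∎

### B.3 Proof of Sharpness

In this section, implied constants may depend on $k$.

**Theorem (Sharpness).** *We have $K^*(k,1)=k$, and (3) holds for every fixed $k$.*

*Proof.* Let $p_1\to0$ with the other probabilities equal. With probability tending to $1$, label $1$ is the last to appear, and it is then the first accepted label. This event has ideal probability $1/k$, so $K^*(k,1)=k$.

For (3), we already know that $K^*(k,w)\le K_w$. By the Gaussian Limit Lemma, it suffices to prove $K^*(k,w)\ge K_w-O(w^{-2/3})$.

Take $p$ uniform, and let $z_1,z_2,\dots$ be the cyclic sequence $1,\dots,k,1,\dots,k,\dots$. Let $\mathbb E_t$ refer to the reversed chain started from $C_t$, with this sequence in place of the random driving sequence. Write $u_l$ for its state of size $l$, and $I_l$ for the indicator that the step from $u_l$ is an acceptance.

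Applying (6) and (5) to the word $z_n\cdots z_1$ gives

$$wK^*(k,w)\ge\sum_ck\,a(c)\,(T_{z_1}\cdots T_{z_{n-1}}f_{z_n})(c).$$

The terms with $|c|=t$ add up to the $\mathbb E_t$-expectation of $I_t$ times the value of $\varphi$ just after the $n$th acceptance, taken as $0$ if there is none. Sum over $n\le L$ and keep only $t\le L$. A chain of size $t$ has at most $t$ acceptances, so

$$wK^*(k,w)\ge\frac1L\sum_{t=1}^L\mathbb E_t\Big[I_t\sum_{l=1}^tI_l\,\varphi(u_{l-1})\Big].$$

Keep only $l\le kw$ and let $L\to\infty$. Since $\mathbb E_tI_t=k\,\mathbb E[m(C_t)]/t\to1$, we obtain

$$wK^*(k,w)\ge\liminf_{t\to\infty}\sum_{l=1}^{kw}\mathbb E_t\big[I_l\,\varphi(u_{l-1})\big].$$

Let $\sigma(c)=\max_xc_x-m(c)$ and $d=\lceil w^{1/3}\rceil$. The rejection probability at $u_l$ is at most $k\sigma(u_l)/l$. By the Spread Lemma, as $t\to\infty$ the event $I_l=0$ has probability $O(1/l)$, and the event $\sigma(u_{l-1})>d$ has probability $O(d^{-2})$.

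If $\sigma(u_{l-1})\le d$, then $u_{l-1}\le i\mathbf 1-e_1$ for $i=\lceil l/k\rceil+d$. In that case $\varphi(u_{l-1})\ge P[N_i\le w]$ by (7). Since $N_i>w$ for $i>w$, we conclude that

$$wK^*(k,w)\ge k\sum_{i=d+1}^{w+d}P[N_i\le w]-O\big(\log w+wd^{-2}\big)\ge wK_w-O(w^{1/3}).\qquad∎$$

**Lemma (Spread).** *For the cyclically driven chain above, $\limsup_{t\to\infty}\mathbb E_t[\sigma(u_l)^2]$ is bounded by a constant depending only on $k$.*

*Proof.* The case $l=0$ is trivial. At state $c$, let $v_x$ be $c_x$ plus the number of acceptances so far with label $x$. Only rejections change $v$. Cyclic driving ensures that $v_x-v_z$ differs from $c_x-c_z$ by at most $1$. Put $V=\sum_{x<z}(v_x-v_z)^2$, so that $\sigma(c)\le\sqrt V+1$.

Let $Z=v_x-v_z$. In a step from size $l$, the expected change in $Z^2$ is

$$\frac{-2Z(c_x-c_z)+c_x+c_z-2m(c)}{l}\le\frac{-2Z^2+4\sqrt V+2}{l}.$$

Summing over pairs, the expected change in $V$ is at most $-\frac3{2l}(V-\kappa)$, for a constant $\kappa>0$ depending only on $k$. Write $V_l$ for the value at size $l\ge1$. Then

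$$\mathbb E_tV_l\le\kappa+\mathbb E_t[V_t]\prod_{j=l+1}^t\Big(1-\frac3{2j}\Big).$$

For uniform $p$ we have $\mathbb E_tV_t=O(t)$, and for fixed $l$ the product is $O(t^{-3/2})$. So the last term tends to $0$. ∎

**Lemma (Gaussian Limit).** *For fixed $k$ and $w\to\infty$, we have $K_w=1+(\frac\pi2\mu_k+o(1))\sqrt{k/w}$.*

*Proof.* Use the continuous-time chain from the Acceptance Counting Lemma, and let a bar denote the average over labels. Put $D_i=i-N_i/k$, so that $kD_i$ is the number of rejections. Its compensator is $kJ_i$, where

$$J_i=\int_0^\infty\big(\bar A(v)-m(A(v))\big)\,dv.$$

The integrand has mean $\mathbb E\max_x(ie^{-v}-A_x(v))\le\sqrt{kie^{-v}}$. Hence $\mathbb E(kD_i-kJ_i)^2=k\,\mathbb EJ_i=O(\sqrt i)$. The same estimate shows that times beyond $v_0$ contribute $O(e^{-v_0/2})$ to $\mathbb EJ_i/\sqrt i$, uniformly in $i$.

With $u=e^{-v}$, the processes $(A_x-iu)/\sqrt i$ are independent uniform empirical processes. By Donsker's theorem they converge to independent Brownian bridges $\beta_x$. Therefore

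$$\frac{D_i}{\sqrt i}\Rightarrow D=\int_0^1\Big(\bar\beta(u)-\min_x\beta_x(u)\Big)\frac{du}u,\qquad \mathbb ED=\mu_k\int_0^1\sqrt{\frac{1-u}u}\,du=\frac\pi2\mu_k.$$

Put $\alpha=w/k$. Since $N_i\le ki$,

$$\sum_{i\ge1}P[N_i\le w]=\alpha+O(1)+\sqrt\alpha\int_0^\infty P\big[N_{\lceil\alpha+z\sqrt\alpha\rceil}\le w\big]\,dz.$$

The event $N_i\le w$ is the event $D_i\ge i-\alpha$, so the integrand tends to $P[D\ge z]$ for almost every $z$. For large $\alpha$, (8) with $s=\alpha^{-1/2}$ bounds it by $O(e^{-z/4})$. As $D\ge0$, dominated convergence shows that the integral tends to $\mathbb ED$. Dividing by $\alpha$ finishes the proof. ∎

### B.4 Efficiency Analysis

We show that $t\ge(2n/k+30\log(k/\delta))/p_m$ draws yield at least $n$ acceptances with probability at least $1-\delta$.

Given $C_t$, the number $M$ of acceptances is distributed as $N(C_t)$. By the Order Preservation Lemma, it stochastically dominates $N_{m(C_t)}$. The Acceptance Counting Lemma with $s=1/5$ gives

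$$\mathbb Ee^{-M/(10k)}\le\sqrt k\sum_x\mathbb Ee^{-0.055\,C_t[x]}\le k^{3/2}e^{-tp_m/20},$$

because $1-e^{-0.055}>1/20$. Thus $P[M<n]\le k^{3/2}e^{n/(10k)-tp_m/20}\le\delta$.

### B.5 Analysis of the Count-based Burn-in

**Theorem (Count-based Burn-in).** *Inequality (4) holds for every $q$ with $p_m>0$ and every $j\ge1$.*

*Proof.* Let $\tau$ be the first $t$ with $m(C_t)=j$. Let $R(c)$ be the number of minimal coordinates of $c$, and put $R=R(C_\tau)$. We have $C_\tau=c$ exactly when $m(c)=j$ and the counts enter $c$ through a minimal coordinate. Thus $P[C_\tau=c]=R(c)a(c)$ whenever $m(c)=j$.

A ladder meets $\{c:m(c)=j\}$ at most once. Applying the Domination Lemma to the indicator of this set gives $\mathbb E[1_E/R]\le U[E]$ for every event $E$ concerning the labels accepted after $\tau$. Hence

$$d_{\rm TV}(Q'_j,\Pi)\le\mathbb E[1-1/R]\le\min\big\{P[R\ge2],\ \tfrac12\mathbb E[R-1]\big\}.$$

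If $R\ge2$, then at time $\tau$ some $x\ne x_0$ has count $j$, while $x_0$ has count at least $j$. So at most $j$ of the first $2j$ draws with labels in $\{x,x_0\}$ have label $x$. Since $p_x\ge p_m$, the Chernoff bound for this event is $(4p_mp_x/(p_m+p_x)^2)^j$. Summing over $x$ gives the second bound in (4).

For the first, let the labels arrive as independent Poisson processes with rates $p_x$. The $j$th arrival of $x$ occurs at time $G_x/p_x$, where the $G_x$ are independent $\mathrm{Gamma}(j,1)$ variables. Let $F_x$ and $g_x$ be the distribution function and density of $\log(G_x/p_x)$. Then

$$g_x(v)=j\,P[\mathrm{Poisson}(p_xe^v)=j],\qquad g_x'(v)=(j-p_xe^v)g_x(v).$$

Let $x^*$ be the last label to reach count $j$. The density $\sum_xg_x\prod_{z\ne x}F_z$ vanishes at $\pm\infty$, so integrating its derivative gives

$$0=\sum_x\int(j-p_xe^v)g_x\prod_{z\ne x}F_z\,dv+\sum_x\sum_{z\ne x}\int g_xg_z\prod_{y\ne x,z}F_y\,dv=j-\mathbb EG_{x^*}+j\,\mathbb E[R-1].$$

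For $0<\lambda<1$, we have $\log\mathbb Ee^{\lambda(G_x-j)}\le j\lambda^2/(2(1-\lambda))$. Jensen's inequality and optimization over $\lambda$ give $\mathbb E\max_xG_x\le j+\sqrt{2j\log k}+\log k$.

With $u=\sqrt{\log k/j}$, it follows that $\frac12\mathbb E[R-1]\le\frac12(\sqrt2\,u+u^2)$. This is at most $\frac54u$ when $u\le1$, and the first bound in (4) is trivial when $u>1$. ∎
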